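# Efficiency Ordering at Constant Step Size: A Shuffle That Is Never Slower Than Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling removes the asymptotic covariance of stochastic gradient descent (SGD), but at a constant step size it can converge more slowly than *i.i.d.* sampling: the noncommutative AM–GM inequality conjectured by Recht and Ré is false. We prove that the inequality is true for a different shuffle. There are an absolute constant $m$ and an explicit, data-independent random ordering of $m$ copies of each index for which it holds with constant one, for any number of positive semidefinite matrices of any size. The resulting SGD has the $\tilde O(n/T^2)$ error of random reshuffling. On every consistent least-squares problem, its linear rate is at least as good as that of *i.i.d.* sampling for all step sizes up to $1/L$. For random reshuffling, the inequality is guaranteed only up to step sizes of order $1/(L\sqrt n)$. We also give a local version of the shuffle on any connected graph, and show that the efficiency orderings of reversible chains and of non-backtracking walks hold exactly for linear rates.

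## 1 Introduction

Stochastic gradient descent minimizes a finite sum $f(\theta)=\frac1n\sum_{i=1}^nF(\theta,i)$ over $\mathbb R^d$ by the iteration
$$\theta_k=\theta_{k-1}-\gamma\nabla F(\theta_{k-1},X_k).\tag{1}$$
The input sequence $X=\{X_k\}$ takes values in $[n]$. It may be drawn independently, obtained by shuffling, or generated by a token walking on a communication graph. We ask when one input is better than another on every problem.

**Asymptotic approach – efficiency ordering:** Hu, Doshi and Eun [1] compare inputs through the central limit theorem for SGD with vanishing step sizes. They show that a smaller asymptotic variance for Monte Carlo averages gives a smaller limiting covariance for SGD. In this sense the non-backtracking random walk (NBRW) improves on the simple random walk (SRW), and shuffling, whose covariance is zero, improves on *i.i.d.* sampling. The comparison does not see how fast the initial error is forgotten. It is empty when the components share a minimizer.

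**Constant step size – the matrix AM–GM inequality:** For quadratic components with Hessians $0\preceq H_i\preceq LI$, the initial error is multiplied by the matrices $A_i=I-\gamma H_i$. Recht and Ré [2] conjectured that for positive semidefinite (PSD) matrices and a uniform permutation $\sigma$,
$$\big\|\mathbb E\,A_{\sigma(1)}\cdots A_{\sigma(n)}\big\|\le\Big\|\frac1n\sum_iA_i\Big\|^n.\tag{2}$$
The right side is the value for *i.i.d.* sampling. Lai and Lim [3] and De Sa [4] disproved (2), and De Sa gave a learning task on which reshuffling is slower.

Following a question of Yun, Sra and Jadbabaie [5], Peng [6] proved (2) for $\gamma L\lesssim n^{-2}$. X. Liu [7] then showed that the threshold is $\gamma L\asymp n^{-1/2}$, and asked for sampling schemes that suppress the terms responsible for the failure. Z. Liu [8] compares reshuffling and *i.i.d.* sampling at large step sizes, through bounds over a function class that hold up to constants. To our knowledge, no shuffle was known to satisfy an inequality like (2) for all $n$ at a constant step size.

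**Random walks on graphs:** Self-repellent walks reduce the asymptotic covariance [9, 10], and the walk of Ding and Anantharam [11] keeps visit counts within $O(\sqrt{\log t})$ of their targets. These works do not compare the linear rate of SGD with that of the base chain.

**Contributions:** Our main result, Theorem 3.3, proves the AM–GM inequality for a shuffle of $m$ copies of the data, where $m$ does not depend on $n$, on $d$ or on the matrices. This shuffle has zero asymptotic covariance and never has a worse linear rate than *i.i.d.* sampling (Proposition 4.1). We next show that the comparisons of [1] between reversible chains, and between NBRW and SRW, hold for linear rates without changing the inputs (Proposition 4.2). Finally, we construct a local walk on any connected graph that has the $\tilde O(1/T^2)$ error of shuffling and is never slower than its base walk with Poisson update times (Theorem 4.3).

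## 2 Modeling setup

**Basic notations:** We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Hilbert or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Inner products are conjugate-linear in the first argument. An operator $V$ is *dissipative* if $\operatorname{Re}\langle u,Vu\rangle\le0$ for all $u$. The *propagator* of a bounded family $V_t$ solves $\partial_sU_{s,t}=-V_sU_{s,t}$ with $U_{t,t}=I$. If every $V_t$ is dissipative, then $\|U_{s,t}\|\le1$ for $s\le t$.

**SGD with a general input:** If $X$ has limiting frequencies $\pi$, we replace $F(\cdot,i)$ in (1) by $G(\cdot,i)=F(\cdot,i)/(n\pi_i)$, as in [1]. Markov chains start in stationarity. The asymptotic variance is $\sigma_X^2(g)=\lim_k k^{-1}\operatorname{Var}\sum_{j\le k}g(X_j)$. The efficiency ordering $X\ge_EY$ means that $\sigma_X^2(g)\le\sigma_Y^2(g)$ for all $g$ [12].

**Linear rate:** Suppose that the $G(\cdot,i)$ are convex $L$-smooth quadratics with a common minimizer $\theta^*$, and that $\gamma\le1/L$. Then $\theta_k-\theta^*=A_{X_k}\cdots A_{X_1}(\theta_0-\theta^*)$ with $0\preceq A_i\preceq I$. This includes the Kaczmarz method. The mean-square rate is
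$$\rho_X=\limsup_{k\to\infty}\big(\mathbb E\|A_{X_k}\cdots A_{X_1}\|_F^2\big)^{1/k}.$$

**Definition 2.1 (Rate ordering).** We write $X\ge_RY$ if $\rho_X\le\rho_Y$ for every $d$ and all matrices $0\preceq A_1,\dots,A_n\preceq I$.

**Discrepancy:** For $g:[n]\to\mathbb R^d$, put
$$\Delta_X^2(g)=\sup_k\mathbb E\Big\|\sum_{j\le k}\big(g(X_j)-\mathbb E_\pi g\big)\Big\|^2.$$
Finite discrepancy implies zero asymptotic covariance. It also gives the following bound, by an argument of [13] that was extended to general inputs in [14].

**Lemma 2.2.** Let every $G(\cdot,i)$ be $\mu$-strongly convex and $L$-smooth, let $\theta^*$ minimize $f$, and let $\gamma\le1/L$. Then
$$\mathbb E\|\theta_k-\theta^*\|^2\le2\Big(1-\frac{\gamma\mu}4\Big)^k\|\theta_0-\theta^*\|^2+22\frac L\mu\gamma^2\Delta_X^2\big(\nabla G(\theta^*,\cdot)\big).$$

## 3 An AM–GM Inequality for Shuffling

Random reshuffling can be generated by giving each index one uniform time and sorting the times. We instead give each index $m$ times that repel each other weakly. For $m\ge3$, put
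$$\beta=(\log m)^{-8},\qquad c_0=\beta(1+\beta),\qquad c=\frac{c_0}{1-\beta}.$$
For $0<t_1<\dots<t_k<m$, put
$$W_k(t_1,\dots,t_k)=(1+c_0t_1)\big(1+c_0(m-t_k)\big)\prod_{j=1}^{k-1}\big(1+c(t_{j+1}-t_j)\big).$$

**Definition 3.1 (Spaced shuffle).** Each index independently draws $m$ ordered times with density proportional to $W_m$. Sorting all $nm$ times gives an epoch $X_1,\dots,X_{nm}$ in which every index occurs exactly $m$ times. Different epochs are independent.

Let $\bar p_t$ be the intensity of the times of one index. Their images under $t\mapsto\int_0^t\bar p_s\,ds$ are called the *standardized times*. They have intensity one on $[0,m]$ and produce the same epoch. The next lemma concerns a single index and involves no data.

**Lemma 3.2.** There is an absolute constant $m_0$ with the following property. For every $m\ge m_0$, there are a Hilbert space $\mathcal H$, a unit vector $\Omega$, and bounded dissipative operators $M_t,K_t$, norm-continuous in $t\in[0,m]$, such that for all $s\le t$ and $k\ge0$,
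$$e^{-(t-s)}\big\langle\Omega,\;U_{s,t_1}(I+K_{t_1})U_{t_1,t_2}\cdots(I+K_{t_k})U_{t_k,t}\,\Omega\big\rangle\tag{3}$$
is the probability density that the standardized times in $[s,t]$ are exactly $t_1<\dots<t_k$. Here $U$ is the propagator of $M$.

Our main result follows from this representation.

**Theorem 3.3.** Let $m\ge m_0$. For every $n$ and all bounded PSD operators $A_1,\dots,A_n$ on a Hilbert space, the spaced shuffle satisfies
$$\big\|\mathbb E\,A_{X_1}A_{X_2}\cdots A_{X_{nm}}\big\|\le\Big\|\frac1n\sum_{i=1}^nA_i\Big\|^{nm}.$$

**Remark 3.4.** The proof writes the constraint of having exactly $m$ times as a contour integral. To leading order, this replaces the sampling rate $1$ of an index by a complex rate $1+\mathrm i\xi$, whose imaginary part does not affect norms. A Gaussian form of this observation appears in [7, Proposition 2.5], where it describes one part of the reshuffling operator. The difficulty is that the measure on $\xi$ is complex. The gap weights supply a second, rapidly relaxing coordinate. Its dissipation absorbs the defect after a change of inner product in the style of hypocoercivity [15].

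**Remark 3.5.** The constant $m_0$ given by the proof is very large, and we have not optimized it. The counterexamples to (2) exclude $m=1$ for every scheme that treats the indices symmetrically.

## 4 Applications: Towards Inputs That Are Never Slower

**Shuffling versus *i.i.d.* input:** Theorem 3.3 applies both to the matrices $A_i$ and to the operators that propagate second moments.

**Proposition 4.1.** Let $X$ be the spaced shuffle with $m\ge m_0$, and let $Y$ be uniform *i.i.d.* sampling.

(i) $X\ge_RY$. More precisely, in the quadratic setting of Section 2, at the end of each epoch,
$$\|\mathbb E\theta_k-\theta^*\|\le\big(1-\gamma\lambda_{\min}(\nabla^2f)\big)^k\|\theta_0-\theta^*\|,\qquad\mathbb E\|\theta_k-\theta^*\|^2\le\sqrt d\,\rho_Y^k\,\|\theta_0-\theta^*\|^2.$$

(ii) For every $g$, we have $\Delta_X^2(g)\le\frac{m^2}2\sum_i\|g(i)-\mathbb E_\pi g\|^2$. In particular, $X\ge_EY$.

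Take $\gamma=8\log T/(\mu T)\le 1/L$ in Lemma 2.2. Part (ii) then gives mean-square error $\tilde O(n/T^2)$ after $T$ steps, the same order as for random reshuffling [13].

**Reversible chains and non-backtracking walks:** These inputs need no modification. The NBRW chooses uniformly among the neighbors other than the previous node, and turns back only at a leaf.

**Proposition 4.2.** (i) For irreducible reversible chains with the same stationary distribution, $X\ge_EY$ if and only if $X\ge_RY$.

(ii) On every finite connected graph, $\mathrm{NBRW}\ge_R\mathrm{SRW}$.

Part (i) is a matrix-valued relative of Karlin's monotonicity theorem for spectral radii [16]. Part (ii) uses the factorization into an edge reversal and a symmetric kernel that underlies the variance comparisons in [17, 18].

**Shuffling on a graph:** Let $P$ be an irreducible chain on a graph, reversible with respect to $\pi$. In the asynchronous form of random walk SGD, the token moves with generator $P-I$, and gradient steps occur at the times of an independent rate-one Poisson process. The updating nodes then form a reversible chain with kernel $(2I-P)^{-1}$. We change both the moves and the update times by local rules.

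- Each edge stores a number $Y_{ij}=-Y_{ji}$. Initially these are independent standard logistic variables, and the token has law $\pi$.
- While the token is at $i$, each $Y_{ij}$ increases at speed $2P_{ij}$, and the token jumps to the neighbor $j$ at rate $P_{ij}\big(1+\tanh(Y_{ij}/2)\big)$.
- Each node places independent copies of the standardized times on $[0,m],[m,2m],\dots$. Its clock starts uniformly in $[0,m]$ and runs only while it holds the token. It takes a gradient step whenever the clock passes one of these times.

The moves are a version of the true self-avoiding walk. Horváth, Tóth and Vető [19] identified its stationary environment and the symmetric part of its generator on $\mathbb Z^d$.

**Theorem 4.3.** Let $m\ge m_0$, let $X$ be the resulting sequence of updating nodes, and let $Z$ be the chain with kernel $(2I-P)^{-1}$. Then $\Delta_X(g)<\infty$ for every $g$, and $X\ge_RZ$. The token makes on average at most one jump per update. The rate $\rho_P$ of SGD driven by $P$ itself satisfies
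$$1-\rho_X\ge\tfrac13(1-\rho_P).$$

## 5 Conclusion

One fixed shuffle has zero asymptotic covariance and satisfies the AM–GM inequality for all PSD matrices, and its construction extends to graphs. Two questions remain. The first is whether a small number of copies, such as two or three, suffices. The second is whether the factor $1/3$ in Theorem 4.3 can be removed by a walk that updates after every jump.

## A Proof of Lemma 3.2

Notation introduced in this appendix is local to it. Put $h=m^{-1/2}$ and $\lambda_0=1+\beta$. The constants in $C$, $O$ and $\asymp$ are absolute. The symbol $\tilde O$ also hides fixed powers of $\log m$, and hence of $1/\beta$. All estimates are uniform in $t\in[0,m]$ as $m\to\infty$.

### A.1 A contour representation

Let $\Gamma$ be the segment from $\lambda_0-\mathrm i$ to $\lambda_0+\mathrm i$, closed by the arc $\{|\lambda|=|\lambda_0+\mathrm i|,\ \operatorname{Re}\lambda\le\lambda_0\}$. Put $x=\min(1,|\lambda-\lambda_0|)$. The *bulk* of $\Gamma$ is the set $\{x\le h\log m\}$, and the *tail* is the rest. Define
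$$(\xi,\sigma)=\begin{cases}(\operatorname{Im}\lambda,\ 0)&\text{on the bulk},\\(0,\ \lambda_0-\operatorname{Re}\lambda+x^2/8)&\text{on the tail}.\end{cases}$$
We use the functions
$$b=\frac{c\lambda}{\lambda+2c},\quad p=\lambda-b,\quad q=\frac{\lambda^2}p,\quad z=\frac{\lambda^2}{\lambda+c},\quad y=\frac{\beta(\lambda_0-\lambda)}{\lambda+c_0},\quad\chi=\frac{\lambda(\lambda+2c)}{(\lambda+c_0)^2}.$$
At $\lambda_0$ we have $b=\beta$, $p=1$ and $y=0$. Set
$$J=\begin{pmatrix}p&-b\\b&-b^2/p\end{pmatrix},\quad Q=\begin{pmatrix}0&0\\0&-q\end{pmatrix}-\sigma I,\quad N=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\quad r=\begin{pmatrix}1\\y\end{pmatrix},\quad\ell=(1,-y).$$
Then $J=p^{-1}(p,b)^\top(p,-b)$, $\;Q-J=-(\lambda+\sigma)I+bN$, and $N^2=0$. With $E_g=I+gbN$, direct multiplication gives
$$(p,-b)E_g(p,b)^\top=pz(1+cg),\qquad\ell E_gr=\chi\big(1-\beta^2+c(1-\beta)^2g\big),$$
$$\ell E_g(p,b)^\top=(p,-b)E_gr=\frac{\lambda^2}{\lambda+c_0}(1+c_0g).$$
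Since $\lambda^4/(\lambda+c_0)^2=\chi pz$, it follows that for every $k\ge0$,
$$\ell e^{t_1(Q-J)}Je^{(t_2-t_1)(Q-J)}\cdots Je^{(m-t_k)(Q-J)}r=e^{-m(\lambda+\sigma)}\chi z^kW_k(t_1,\dots,t_k),\tag{4}$$
where $W_0$ is a constant independent of $\lambda$.

Define a complex measure on $\Gamma$ by
$$d\nu=\frac{e^{m(\lambda+\sigma)}\,dz}{2\pi\mathrm i\,\chi\,z^{m+1}\int W_m}.$$
For a row function $\ell'$ and a column function $f$, write $(\ell',f)=\int\ell'f\,d\nu$. The curve $z(\Gamma)$ winds once around zero. Hence the $\nu$-integral of (4) is zero for $k\ne m$, and is the density of Definition 3.1 for $k=m$.

Put $r_t=e^{(m-t)Q}r$ and $\ell_t=\ell e^{tQ}$. Expanding these exponentials in Dyson series around $Q-J$ sums over the times outside a given interval. Thus the density that the times in $[s,t]$ are exactly $t_1<\dots<t_k$ equals
$$\big(\ell_s,\;e^{(t_1-s)(Q-J)}J\cdots Je^{(t-t_k)(Q-J)}r_t\big).\tag{5}$$
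In the same way, $(\ell_t,r_t)=1$ and $(\ell_t,Jr_t)=\bar p_t$.

### A.2 Estimates on the contour

We have $b-\beta=2c^2\big((\lambda_0+2c)^{-1}-(\lambda+2c)^{-1}\big)$, $\;|\lambda|^2=\lambda_0^2+x^2$, and $q=\lambda+O(\beta)$. Therefore, on all of $\Gamma$,
$$\operatorname{Re}(b-\beta)\asymp\beta^2x^2,\quad|b-\beta|\le C\beta^2x,\quad\frac{|z|}{z(\lambda_0)}\ge\frac{|\lambda|}{\lambda_0}\ge e^{x^2/4},\quad\operatorname{Re}(q+\sigma)\ge\tfrac12.\tag{6}$$
Let $b'=2c^2/(\lambda_0+2c)^2$ be the derivative of $b$ at $\lambda_0$. Since $(\log z)'=1/p$, the function $\lambda-\log z$ has a critical point at $\lambda_0$, with second derivative $1-b'$.

Consider the density of $\nu$ divided by its value at $\lambda_0$. On the bulk it equals $e^{-(1-b')m\xi^2/2}(1+\tilde O(h))$. On the tail it is $O(e^{-mx^2/8})$, by (6). Also, $\ell_tr_t$ equals $1+O(e^{-m/2})$ on the bulk and is bounded on the tail.

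On the bulk, let $\mu$ be the probability measure proportional to $e^{-(1-b')m\xi^2/2}d\xi$. On the tail, let $\mu=|\nu|$. The normalization $(\ell_t,r_t)=1$ now gives
$$d\nu=(1+\tilde O(h))\,d\mu\ \text{ on the bulk},\qquad\mu(\text{tail})=O(m^{-100}),\qquad\int\xi\,d\nu=\tilde O(h^2).\tag{7}$$
Take $\mathcal H=L^2(\mu;\mathbb C^2)$, on which $Q$ and $J$ act boundedly. Errors in functions are measured in $L^2(\mu)$. All the explicit functions below are $\tilde O(1)$ on the tail, so it suffices to estimate them on the bulk.

Put
$$K=J-\bar p_tI,\qquad v=-(\ell_t,K^2r_t),\qquad\tau=e^{-t/2}+e^{-(m-t)/2},\qquad\delta=h^2+h\tau.$$
The number $v$ is real, because the construction is symmetric under complex conjugation. On the bulk, the first components of $r_t$ and $\ell_t$ equal one. Their second components, and the time derivatives of these, are $\tilde O(h\tau)$. Moreover,
$$b=\beta+\mathrm ib'\xi+\tilde O(h^2),\qquad p=1+\mathrm i(1-b')\xi+\tilde O(h^2).$$
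By (7), $\bar p_t=1+\tilde O(\delta)$ and $\sqrt v=\beta+\tilde O(\delta)$. Both have time derivative $\tilde O(\delta)$.

With $a=(1-b')/\beta$, define
$$e=\frac{Kr_t}{\sqrt v}=(\mathrm ia\xi,\ b/\beta)^\top+\tilde O(\delta),\qquad\tilde e=-\frac{\ell_tK}{\sqrt v}=(-\mathrm ia\xi,\ b/\beta)+\tilde O(\delta).\tag{8}$$
Their time derivatives are $\tilde O(\delta)$. The relations $(\tilde e,e)=1$ and $(\tilde e,r_t)=(\ell_t,e)=0$ hold exactly.

We treat the two operators $X=K$ and $X=Q$ together, using the following notation.

| $X$ | $w$ | $\tilde w$ | $j$ | $k$ |
|---|---|---|---|---|
| $K$ | $Ke+\sqrt v\,r_t$ | $\tilde eK-\sqrt v\,\ell_t$ | $2b'$ | $1+\beta^2$ |
| $Q$ | $Qe+\partial_te$ | $\tilde eQ-\partial_t\tilde e$ | $0$ | $(1+\beta)^2$ |

In both cases, (8) gives
$$w=\big(-\mathrm ij\xi+\tilde O(\delta),\ -k+\tilde O(h)\big)^\top,\qquad\tilde w=\big(\mathrm ij\xi+\tilde O(\delta),\ -k+\tilde O(h)\big).\tag{9}$$

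### A.3 A time-dependent inner product

Put
$$\kappa=\beta^{5/2}h^2+h\tau,\qquad\omega=1+4\int_0^t\kappa,\qquad\Lambda(g)=\int\mathrm i\xi g\,d\mu.$$
Then $\beta^{5/2}\delta\le\kappa\le\delta\le3h$, $\;1\le\omega\le1+5\beta^{5/2}$, and $|\Lambda(g)|\le2h\|g\|$.

A superscript $\circ$ on $p$, $K$ or $Q$ means that its values on the tail are replaced by its value at $\lambda_0$. Define a Hermitian form $\Theta$ on $L^2(\mu)$ by
$$-\beta\,\Theta(g,g)=\kappa\|g\|^2+\omega\int(\operatorname{Re}p^\circ-\bar p_t)|g|^2d\mu-2ab'|\Lambda(g)|^2.\tag{10}$$
Both $\Theta$ and $\partial_t\Theta$ have norm $\tilde O(\delta)$.

Write each $f\in\mathcal H$ as $f=\alpha r_t+\zeta e+u$, where $\alpha=(\ell_t,f)$ and $\zeta=(\tilde e,f)$. Then $u=(u_1,u_2)^\top$ satisfies $(\ell_t,u)=(\tilde e,u)=0$. Define
$$H_t(u,u')=\omega\langle u,u'\rangle+\Theta(u_1,u_2')+\Theta(u_2,u_1'),\qquad B_t(f,f)=|\alpha|^2+|\zeta|^2+H_t(u,u).$$
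For large $m$, this is a $C^1$ family of inner products equivalent to that of $\mathcal H$. It satisfies $B_t(r_t,f)=(\ell_t,f)$. Put
$$\mathcal B_K=\operatorname{Re}B_t(f,Kf),\qquad\mathcal B_Q=\operatorname{Re}B_t(f,Qf)-\tfrac12(\partial_tB_t)(f,f).$$
We will prove that, for all $f$ and $t$,
$$\mathcal B_K\le0\qquad\text{and}\qquad\mathcal B_Q-\mathcal B_K\le0.\tag{11}$$

Let $\varphi=\zeta(\tilde e,w)+(\tilde w,u)$. We first record the exact identity
$$\mathcal B_X=\operatorname{Re}(\bar\zeta\varphi)+\operatorname{Re}H_t(u,\ \zeta w+Xu-\varphi e)-\tfrac12\mathbb 1_{X=Q}\,(\partial_tH_t)(u,u).\tag{12}$$
For $X=K$, the three coordinates of $Kf$ are $-\sqrt v\zeta$, $\;\sqrt v\alpha+\varphi$ and $\zeta w+Ku-\varphi e$. The terms containing $\alpha$ cancel in the real part, which gives (12).

For $X=Q$, let $f$ evolve by $\dot f=-Qf$, so that $\mathcal B_Q=-\frac12\frac d{dt}B_t(f,f)$. Differentiating $(\tilde e,r_t)=0$ and $(\tilde e,e)=1$ gives $(\tilde w,r_t)=0$ and $(\tilde w,e)=(\tilde e,w)$. Hence $\dot\alpha=0$, $\;-\dot\zeta=\varphi$ and $-\dot u=\zeta w+Qu-\varphi e$, which again gives (12).

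### A.4 Proof of (11)

Let $s$ be the function $\zeta+u_2$. Put $s_0=\int s\,d\mu$, $\;u_0=\int u_2\,d\mu$, $\;\Lambda=\Lambda(u_1)$, and
$$\mathcal D=\beta\|s\|^2+\kappa\|u\|^2,\qquad R=\|s\|+h\|u\|,\qquad\varepsilon=h\|s\|+\delta\|u\|.$$
Since $\varepsilon R\le C\sqrt h\,(\|s\|^2+\delta\|u\|^2)$, every term of size $\tilde O(\varepsilon R)$ is $o(\mathcal D)$, uniformly in $f$.

**Main terms.** The relation $(\tilde e,u)=0$, with (7) and (8), gives
$$u_0=a\Lambda+\tilde O(\delta\|u\|+h\|u_2\|).$$
In particular $u_0=\tilde O(h\|u\|)$, so $|\zeta|$ and $\|u_2\|$ are $\tilde O(R)$. By (7)–(9), the following hold up to errors $\tilde O(\varepsilon)$:
$$\zeta=s_0-a\Lambda,\qquad\langle e,u\rangle=0,\qquad\varphi=j\Lambda-ks_0,\qquad\langle w,u\rangle=j\Lambda-ku_0.\tag{13}$$
From the entries of the matrices,
$$\operatorname{Re}\langle u,X^\circ u\rangle=\mathbb 1_{X=K}\int(\operatorname{Re}p^\circ-\bar p_t)|u_1|^2d\mu+j\operatorname{Re}\langle u_2,\mathrm i\xi u_1\rangle-k\|u_2\|^2+\tilde O(\varepsilon R).\tag{14}$$
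The vector $\zeta w+X^\circ u-\varphi e$ equals $(0,\ \mathbb 1_{X=K}\,\beta u_1)^\top+\tilde O(R)$. So, with $X^\circ u$ in place of $Xu$, the terms of (12) involving $\Theta$ or $\partial_t\Theta$ contribute
$$\mathbb 1_{X=K}\,\beta\Theta(u_1,u_1)+\tilde O(\varepsilon R).$$
Substitute this, (10), (13) and (14) into (12), and use $u_2=s-\zeta$. The integrals against $|u_1|^2$ in (10) and (14) cancel, and so do the terms in $|\Lambda|^2$. What remains is
$$\mathcal B_X=-k\Phi-\mathbb 1_{X=K}\,\kappa\|u_1\|^2-2\,\mathbb 1_{X=Q}\,\kappa\|u\|^2+j\operatorname{Re}\big(\bar s_0\Lambda+\omega\langle s,\mathrm i\xi u_1\rangle\big)+T_X+o(\mathcal D),\tag{15}$$
where
$$\Phi=\omega\|s\|^2-(\omega-1)\operatorname{Re}(\bar\zeta s_0),\qquad T_X=\operatorname{Re}H_t\big(u,(X-X^\circ)u\big).$$

**The two terms that determine $\kappa$.** We have $\mathcal D\ge2\beta^{7/4}h\|s\|\|u\|$. The term containing $j$ in (15) therefore has absolute value at most
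$$C\beta^2h\log m\,\|s\|\|u\|\le C\beta^{1/4}(\log m)\,\mathcal D=o(\mathcal D).$$
Next, by (13),
$$(\omega-1)|\zeta||s_0|\le C\beta^{3/2}h\|s\|\|u\|+o(\mathcal D)\le\tfrac12\|s\|^2+C\beta^3h^2\|u\|^2+o(\mathcal D).$$
Since $\beta^3h^2=o(\kappa)$, this gives $\Phi\ge\frac12\|s\|^2-o(\mathcal D)$.

**The tail.** On the tail, $H_t$ is given by the matrix $\begin{pmatrix}\omega&\vartheta\\\vartheta&\omega\end{pmatrix}$ with a real $\vartheta=\tilde O(\delta)$. There,
$$K-K^\circ=\begin{pmatrix}p-1&\beta-b\\b-\beta&O(\beta^2)\end{pmatrix},\qquad(Q-K)-(Q^\circ-K^\circ)=-(\lambda-\lambda_0+\sigma)I+(b-\beta)N.$$
We have $\operatorname{Re}(p-1)\le-\operatorname{Re}(b-\beta)$ and $\operatorname{Re}(\lambda-\lambda_0+\sigma)=x^2/8$. By (6), the integrands of both $T_K$ and $T_Q-T_K$ are at most
$$-C^{-1}\beta^2x^2|u_1|^2+C(\beta^2x+|\vartheta|)|u_1||u_2|+C\beta^2|u_2|^2\le C'\big(\beta^2|u_2|^2+|\vartheta||u_1||u_2|\big).$$
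Also, $\int_{\rm tail}|u_2|^2d\mu\le2\|s\|^2+2|\zeta|^2\mu(\text{tail})$. Hence $T_K\le o(\mathcal D)$ and $T_Q-T_K\le o(\mathcal D)$.

**Conclusion.** The two values of $k$ differ by $2\beta$, and $\kappa\|u_2\|^2=o(\mathcal D)$. So (15) yields
$$\mathcal B_K\le-\tfrac12\|s\|^2-\kappa\|u\|^2+o(\mathcal D),\qquad\mathcal B_Q-\mathcal B_K\le-\beta\|s\|^2-\kappa\|u\|^2+o(\mathcal D).$$
Both right sides are at most $-\mathcal D+o(\mathcal D)$. This proves (11) for all $m$ above an absolute constant.

### A.5 Change of coordinates

Write $B_t(f,f)=\|S_tf\|^2$ for a $C^1$ family of invertible operators $S_t$. The vector $S_tr_t$ has norm one. After multiplying $S_t$ by a $C^1$ family of unitaries, we may assume that $S_tr_t=\Omega$ is constant. Then $(\ell_t,f)=\langle\Omega,S_tf\rangle$. Put
$$K_t=\bar p_t^{-1}S_tKS_t^{-1},\qquad M_t=\bar p_t^{-1}\big(S_t(Q-K)-\dot S_t\big)S_t^{-1}.$$
These operators are dissipative by (11). Since $J=\bar p_tI+K$, the time change $t\mapsto\int_0^t\bar p_s\,ds$ turns (5) into (3). ∎

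## B Proof of Theorem 3.3

By homogeneity, we may assume that $\|\frac1n\sum_iA_i\|=1$. Let the $A_i$ act on the complex Hilbert space $\mathcal K$. On $\mathcal H^{\otimes n}\otimes\mathcal K$, put
$$V_t=\sum_i\big(M_t^{(i)}-I\big)+\sum_i\big(I+K_t^{(i)}\big)\otimes A_i,$$
where the superscript indicates the tensor factor. Let $\mathcal U$ be the propagator of $V$ over $[0,m]$, and expand it in a Dyson series around the first sum.

In $\langle\Omega^{\otimes n}\otimes u,\ \mathcal U(\Omega^{\otimes n}\otimes u')\rangle$, the factors belonging to different indices separate. Each of them is the density (3). The operators $A_i$ appear in the order of their times. This matrix element therefore equals $\langle u,\mathbb E[A_{X_1}\cdots A_{X_{nm}}]u'\rangle$.

On the other hand,
$$V_t=\sum_iM_t^{(i)}+\sum_iK_t^{(i)}\otimes A_i+I\otimes\sum_i(A_i-I).$$
The first sum is dissipative. So is the second, because $A_i\succeq0$, and so is the third, by our normalization. Hence $\|\mathcal U\|\le1$. ∎

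## C Proofs of Lemma 2.2 and Propositions 4.1 and 4.2

**Proof of Lemma 2.2.** Put $w_k=-\gamma\sum_{j\le k}\nabla G(\theta^*,X_j)$ and $e_k=\theta_k-\theta^*-w_k$. Then $e_{k+1}=e_k-\gamma g$, where $g=\nabla G(\theta_k,X_{k+1})-\nabla G(\theta^*,X_{k+1})$. The number $q=\langle\theta_k-\theta^*,g\rangle$ satisfies
$$q\ge\|g\|^2/L,\qquad q\ge\mu\big(\tfrac12\|e_k\|^2-\|w_k\|^2\big).$$
Using $2\langle w_k,g\rangle\le2L\|w_k\|^2+q/2$, we obtain
$$\|e_{k+1}\|^2\le\|e_k\|^2-\tfrac\gamma2q+2\gamma L\|w_k\|^2\le\big(1-\tfrac{\gamma\mu}4\big)\|e_k\|^2+\tfrac52\gamma L\|w_k\|^2.$$
Take expectations, iterate, and use $\|\theta_k-\theta^*\|^2\le2\|e_k\|^2+2\|w_k\|^2$. ∎

For the remaining proofs, let $D_i(S)=A_iSA_i$ act on symmetric matrices with the Frobenius inner product. Then $0\preceq D_i\preceq I$, each $D_i$ preserves the PSD cone, and
$$\|A_{X_k}\cdots A_{X_1}\|_F^2=\langle I,D_{X_1}\cdots D_{X_k}I\rangle.$$
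This quantity is non-increasing in $k$.

We use the Perron–Frobenius theorem for cones [20, Chapter 1]. Let $T$ preserve the cone of PSD-valued functions on a finite set. Then its spectral radius is an eigenvalue, and equals $\lim_k\langle I,T^kI\rangle^{1/k}$. If a power of $I+T$ maps all nonzero elements of the cone into its interior, this eigenvalue is algebraically simple and has an eigenvector in the interior.

For a reversible kernel $P$, apply this to $T=PD$ on $L^2(\pi)$, where $D$ acts as $D_i$ at state $i$. The nonzero spectrum of $T$ is that of the self-adjoint operator $D^{1/2}PD^{1/2}$. Hence
$$\rho_P=\lambda_{\max}(D^{1/2}PD^{1/2}).\tag{16}$$
For uniform *i.i.d.* sampling, the same theorem gives $\rho_Y=\|\frac1n\sum_iD_i\|$.

**Proof of Proposition 4.1.** Epochs are independent, and reversing a product of self-adjoint operators takes its adjoint. So Theorem 3.3, applied to the $A_i$, gives the first bound. Applied to the $D_i$, it gives $\|\mathbb E D_{X_k}\cdots D_{X_1}\|\le\rho_Y^k$ at the end of each epoch. The rest of (i) follows from $\|I\|_F=\sqrt d$ and monotonicity in $k$.

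For (ii), assume $n\ge2$ and $\sum_ig(i)=0$. Let $N_i$ count the occurrences of $i$ up to step $k$. The $N_i$ are exchangeable, so
$$\mathbb E\Big\|\sum_iN_ig(i)\Big\|^2=\tfrac12\,\mathbb E(N_1-N_2)^2\sum_i\|g(i)\|^2.$$
It remains to note that $|N_1-N_2|\le m$. ∎

**Proof of Proposition 4.2(i).** For centered $g$, we have $\sigma^2(g)=\langle g,(2(I-P)^{-1}-I)g\rangle_\pi$. Inversion reverses the Loewner order, so $X\ge_EY$ is equivalent to $P_X\preceq P_Y$. By (16), this implies $X\ge_RY$.

Conversely, take $d=1$ and $A_i^2=\frac12e^{\eta g(i)}$ with $\eta$ small. Second-order perturbation of the simple eigenvalue $1$ in (16) gives
$$\log(2\rho)=\eta\,\mathbb E_\pi g+\tfrac12\eta^2\sigma^2(g)+O(\eta^3).$$
Letting $\eta\to0$ shows that $X\ge_RY$ implies $X\ge_EY$. ∎

**Proof of Proposition 4.2(ii).** Consider functions $u(i,j)$ on directed edges, where $i$ is the current node and $j$ is the previous one. Let $(Fu)(i,j)=u(j,i)$. Let $\Pi_i$ average over the $d_i$ neighbors $j$ of $i$. For $s\in[0,1]$, put
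$$C_s=\bigoplus_i\Big(\Pi_i-\frac s{d_i-1}(I-\Pi_i)\Big)\otimes D_i,$$
omitting the second term when $d_i=1$. The operator $T_s=C_sF$ preserves the cone. Its spectral radius $\rho(s)$ is the SRW rate at $s=0$ and the NBRW rate at $s=1$.

By continuity of the spectral radius, we may replace $D_i$ by $D_i+\eta\operatorname{tr}(\cdot)I$ with $\eta>0$, and take $s<1$. Then $\rho(s)$ is a simple eigenvalue with a positive definite eigenvector $u$. Since $C_s$ and $F$ are self-adjoint, $Fu$ is the corresponding eigenvector of $T_s^*$. Therefore
$$\rho'(s)=\frac{\langle Fu,(\partial_sC_s)Fu\rangle}{\langle Fu,u\rangle}\le0,$$
because $\partial_sC_s\preceq0$ and the denominator is positive. ∎

## D Proof of Theorem 4.3

**The walk.** Fix a horizon $t$ and an integer $N$ with $Nm>t+2m$. We may put each clock on a circle of $N$ independent blocks, with a uniform starting point. This does not change the law of the updates up to time $t$.

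The token, the edge variables and the clock positions $\tau_i$ form a Markov process with generator
$$(\mathcal Gu)(i)=\partial_{\tau_i}u(i)+\sum_{j\ne i}P_{ij}\Big[2\partial_{Y_{ij}}u(i)+(1+a_{ij})\big(u(j)-u(i)\big)\Big],\qquad a_{ij}=\tanh(Y_{ij}/2).$$
We work in $L^2$ of its initial product law. The logistic density has logarithmic derivative $-\tanh(y/2)$, which is bounded. So the deterministic motion defines a strongly continuous group, with the compactly supported $C^1$ functions as a core. The jumps are a bounded perturbation.

By integration by parts, the derivatives contribute $\mathbb E\sum_{i\ne j}\pi_iP_{ij}a_{ij}\|u(i)\|^2$ to $\operatorname{Re}\langle u,\mathcal Gu\rangle$. The jump terms containing $a_{ij}$ contribute the negative of this, because $\pi_iP_{ij}a_{ij}$ is antisymmetric. Hence
$$\operatorname{Re}\langle u,\mathcal Gu\rangle=\langle u,(P-I)u\rangle.\tag{17}$$
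In particular, $e^{t\mathcal G}$ is a contraction that fixes the constants. Its adjoint then fixes them too, so the initial law is stationary. The mean jump rate is $\sum_{i\ne j}\pi_iP_{ij}\le1$.

**Discrepancy.** Let $l_i(t)$ be the time spent at node $i$. Then
$$Y_{ij}(t)-Y_{ij}(0)=2\pi_iP_{ij}\Big(\frac{l_i(t)}{\pi_i}-\frac{l_j(t)}{\pi_j}\Big).$$
By stationarity, the left side is bounded in $L^2$, uniformly in $t$. Since the chain is irreducible and $\sum_il_i(t)=t$, the same holds for each $l_i(t)-\pi_it$.

The number of updates at $i$ differs from $l_i(t)$ by at most $2m$. So the total number $k(t)$ of updates satisfies $|k(t)-t|\le2nm$. Together, these bounds give $\Delta_X(g)<\infty$.

**Linear rate.** Give each block of each node its own copy of $\mathcal H$, and let $\mathbf\Omega$ be the tensor product of the vectors $\Omega$. Let $M^{(i)}$ and $K^{(i)}$ be the operators of Lemma 3.2 at the position $\tau_i$, acting on the current block of node $i$. For $r>\rho_Z$, define the bounded potential
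$$V(i,\tau)=M^{(i)}-I+\big(I+K^{(i)}\big)\otimes D_i/r.$$
The update lists are independent of the walk. Conditioning on the walk and expanding as in Appendix B gives the Feynman–Kac identity
$$\mathbb E\Big[r^{-k(t)}\big\langle I,D_{X_1}\cdots D_{X_{k(t)}}I\big\rangle\Big]=\big\langle\mathbf\Omega\otimes I,\;e^{t(\mathcal G+V)}(\mathbf\Omega\otimes I)\big\rangle.\tag{18}$$
By (17) and Lemma 3.2,
$$\operatorname{Re}\langle u,(\mathcal G+V)u\rangle\le\big\langle u,(P-2I+D/r)u\big\rangle.$$
By (16), $D^{1/2}(2I-P)^{-1}D^{1/2}\preceq rI$, which is equivalent to $D/r\preceq2I-P$. Thus $\mathcal G+V$ is dissipative, and (18) is at most $d$. Since $|k(t)-t|\le2nm$ and the Frobenius norm of the product is non-increasing, we get $\rho_X\le r$. Letting $r\downarrow\rho_Z$ proves $X\ge_RZ$.

Finally, $(2I-P)^{-1}\preceq(2I+P)/3$, because the spectrum of $P$ lies in $[-1,1]$. With $D\preceq I$, formula (16) gives $\rho_Z\le(2+\rho_P)/3$. ∎

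## References

1. J. Hu, V. Doshi and D. Y. Eun. Efficiency ordering of stochastic gradient descent. *NeurIPS*, 2022.
2. B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.
3. Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.
4. C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.
5. C. Yun, S. Sra and A. Jadbabaie. Open problem: Can single-shuffle SGD be better than reshuffling SGD and GD? *COLT*, 2021.
6. B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.
7. X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.
8. Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, 2026.
9. V. Doshi, J. Hu and D. Y. Eun. Self-repellent random walks on general graphs: achieving minimal sampling variance via nonlinear Markov chains. *ICML*, 2023.
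10. J. Hu, V. Doshi and D. Y. Eun. Accelerating distributed stochastic optimization via self-repellent random walks. *ICLR*, 2024.
11. Q. Ding and V. Anantharam. True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532, 2026.
12. A. Mira. Ordering and improving the performance of Monte Carlo Markov chains. *Statistical Science*, 2001.
13. K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
14. M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
15. C. Villani. *Hypocoercivity*. Memoirs of the American Mathematical Society, 2009.
16. S. Karlin. Classifications of selection-migration structures and conditions for a protected polymorphism. *Evolutionary Biology*, 1982.
17. R. M. Neal. Improving asymptotic variance of MCMC estimators: non-reversible chains are better. Technical report, University of Toronto, 2004.
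18. C. Andrieu and S. Livingstone. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Annals of Statistics*, 2021.
19. I. Horváth, B. Tóth and B. Vető. Diffusive limits for "true" (or myopic) self-avoiding random walks and self-repellent Brownian polymers in $d\ge3$. *Probability Theory and Related Fields*, 2012.
20. A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
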